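# Range-Efficient Counting of Distinct Elements in Optimal Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $F_0$, the number of distinct integers covered by a stream of intervals over a universe of size $n$. Pavan and Tirthapura obtained an $(\epsilon,\delta)$-approximation with $O(\epsilon^{-2}\log\frac1\delta\log n)$ bits and $O(\log\frac1\delta\log\frac n\epsilon)$ amortized time per interval. We give a word RAM algorithm with the following bounds: (1) it uses $O(\epsilon^{-2}\log\frac1\delta+\log n)$ bits, which is the optimal bound already for streams of single integers; (2) it spends $O(\log\frac1\delta)$ time on an interval in the worst case. For constant $\delta$, an interval of any length is thus processed in constant time. A query takes $O(\epsilon^{-2}\log\frac1\delta)$ time. A variant with the same space answers queries in $O(1)$ time, and has expected amortized update time $O(\log\frac1\delta)$ on streams of at least $\epsilon^{-2}\log\frac1\epsilon\log n$ intervals. We assume that the stream does not depend on the algorithm's random choices; we do not assume ideal hash functions. The bounds carry over to the max-dominance norm and to distinct summation.

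**Key words.** data streams, distinct elements, range efficiency, stratified sampling, word RAM

**AMS subject classifications.** 68W20, 68W25, 68W40, 68P05

## 1. Introduction

The number $F_0$ of distinct elements in a stream of integers is by now well understood. With constant error probability it can be estimated in $O(\epsilon^{-2}+\log n)$ bits and constant time per integer [KNW10]. With error probability $\delta$, the right amount of space is $O(\epsilon^{-2}\log\frac1\delta+\log n)$ bits [Bla20, JW13].

Many applications, however, produce whole intervals of integers. Intervals arise in reductions between streaming problems [BYKS02], in summing sensor readings that may be delivered more than once [CLKB04, NGSA04], and in computing the upper envelope of several signals [CM03]. An interval can be as long as the universe, so its members cannot be inserted individually. An algorithm that avoids doing so is called *range-efficient*.

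The range-efficient algorithm of Pavan and Tirthapura [PT07] exceeds the single-integer bounds by a logarithmic factor in both space and time. We show that both factors can be removed at once.

**Definition 1.** A random variable $Z$ is an *$(\epsilon,\delta)$-estimate* of $F$ if $|Z-F|\le\epsilon F$ with probability greater than $1-\delta$.

### 1.1. Our results

Write $[n]=\{0,\dots,n-1\}$. The input is a sequence of intervals in $[n]$, and $F_0$ is the size of the union of those seen so far. The sequence is fixed in advance, and the accuracy guarantee applies to each query separately.

We work on a RAM with $\Theta(\log n)$-bit words. Arithmetic, shifts, bitwise operations and drawing a random word take unit time. All tables and all stored random bits count toward the space.

Throughout, $0<\epsilon,\delta\le\frac12$, and $1/\epsilon$ and $\log\frac1\delta$ are at most polynomial in $n$. The last condition excludes nothing of interest: $\epsilon=1/(3n)$ already determines $F_0$ exactly, and for $\log\frac1\delta\ge n$ a bit vector meets all our bounds.

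**Theorem 1.** *There is a one-pass algorithm that gives an $(\epsilon,\delta)$-estimate of $F_0$ for a stream of intervals, with the following worst-case bounds:*

- *the workspace is $O(\epsilon^{-2}\log\frac1\delta+\log n)$ bits;*
- *the time per interval is $O(\log\frac1\delta)$;*
- *a query takes $O(\epsilon^{-2}\log\frac1\delta)$ time, and initialization takes $O(\epsilon^{-2}\log\frac1\delta+\log n)$ time.*

**Theorem 2.** *The same accuracy and workspace can be achieved with $O(1)$ worst-case query time. The expected total time for initialization and $m$ intervals is then*
$$O\Big(\big(m+\epsilon^{-2}\log\tfrac1\epsilon\log n\big)\log\tfrac1\delta\Big).$$

The table compares these results with [PT07].

| | Space in bits | Time per interval | Query time |
|---|---|---|---|
| [PT07] | $O(\epsilon^{-2}\log\frac1\delta\cdot\log n)$ | $O(\log\frac1\delta\log\frac n\epsilon)$, amortized | $O(1)$ |
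| Theorem 1 | $O(\epsilon^{-2}\log\frac1\delta+\log n)$ | $O(\log\frac1\delta)$, worst case | $O(\epsilon^{-2}\log\frac1\delta)$ |
| Theorem 2 | $O(\epsilon^{-2}\log\frac1\delta+\log n)$ | $O(\log\frac1\delta)$, expected amortized | $O(1)$ |

Both amortized bounds spread a fixed cost over a long stream. In [PT07, Lemma 11] this cost is $O(\epsilon^{-2}\log^2n\log\frac1\delta)$, and ours is no larger. The worst-case time per interval given in [PT07] is $O(\epsilon^{-2}\log n\log\log n\log\frac1\delta)$.

A single integer is an interval. Our space therefore matches the lower bound $\Omega(\epsilon^{-2}\log\frac1\delta+\log n)$ of [AMS99, JW13] in the parameter range where that bound holds. For constant $\delta$ the update time is optimal too.

We do not claim that the factor $\log\frac1\delta$ in the time is necessary, and our constants are very large. We also do not treat the extensions in [PT07] to arithmetic progressions and distributed streams.

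### 1.2. Applications

**Dominance norms.** For signals with $N$ coordinates and values at most $n$, the max-dominance norm can be estimated in $O(\epsilon^{-2}\log\frac1\delta+\log(Nn))$ bits with $O(\log\frac1\delta)$ worst-case time per item. The space bound in [PT07] is the product of these two terms.

**Distinct summation.** The same bounds hold for summing the distinct readings in a stream with $N$ identifiers and values at most $n$. Both applications are derived in Section 6.2.

### 1.3. Related work

Range efficiency was introduced by Bar-Yossef, Kumar and Sivakumar [BYKS02]. Pavan and Tirthapura [PT07] improved their bounds by combining adaptive sampling [GT01] with a Euclid-like procedure that counts the sampled points of an interval. Sun and Poon [SP09] gave refinements, and Gudmundsson and Pagh [GP17] studied range-efficient consistent sampling. Much later work concerns boxes and more general set families [TW12, MVC21, NVG+24]. To our knowledge, no earlier range-efficient algorithm attains the single-integer space bound, or constant update time for constant $\delta$.

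We borrow several ideas from algorithms for single integers:

- Estimating a cardinality from the number of empty bins goes back to [WVT90]. It was analyzed under limited independence in [BYJK+02, KNW10].
- Kane, Nelson and Woodruff [KNW10] store bin values relative to a common base, guided by a rough estimate of $F_0$, and hash to a universe of size $\mathrm{poly}(1/\epsilon)$. Karayel [Kar23] raises the base only when the encoding overflows, as we do.
- Błasiok [Bla20] takes the seeds of repeated trials from an expander walk.

Our nested sampler is multiplicative hashing [DHKP97] applied to a reversed key. It is related to scrambled stratified point sets [Owe95, LK11]. We speed up batch computations by tabulating a Turing machine, following Hopcroft, Paul and Valiant [HPV75]. Estimating small increments separately, as in Section 6.1, is the idea behind the difference estimators of Woodruff and Zhou [WZ21].

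**Organization of this paper.** Section 2 outlines the method and collects standard tools. Section 3 treats range sampling, and Section 4 builds a sketch for short intervals. Section 5 proves Theorem 1. Section 6 proves Theorem 2 and derives the applications.

## 2. A high level overview

Let $K=2^\kappa$ be the least power of two that is at least $C\epsilon^{-2}$, where $C$ is a sufficiently large absolute constant. Put
$$d=7\kappa,\qquad M=\lceil K/\kappa\rceil,\qquad \eta=1/400,\qquad \lambda=\lceil\log\tfrac1\delta\rceil+3 .$$
Logarithms are binary. In bounds expressed through $K$, the hidden constants do not depend on $C$. We freely use inequalities that hold for all large $K$.

### 2.1. The main ideas

To save time, we use stratified sampling. We cut the universe into equal cells and pick one point from each. Only the two end cells of an interval then need to be examined.

Saving space is harder. We need about $K$ sample points, so we can afford only $O(1)$ bits for each. We first reduce the universe to size $2^d=K^7$. There we have room for $M$ explicit intervals, which suffices for the long ones.

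The remaining intervals may each contain $\mathrm{poly}(\kappa)$ sample points. They are too numerous to store and too long to insert point by point. We hash the points of such an interval to an arithmetic progression of bins inside one short row of a table. Once the row is known, the progression has a description of $O(\log\kappa)$ bits. Many descriptions fit in a word, so they can be buffered cheaply and expanded in bulk. The bins of neighboring points are strongly dependent, but we show that the number of empty bins still has variance $O(K)$.

### 2.2. Tools

A *register* is a field of $\Theta(\kappa)$ bits. Since $\kappa=O(\log n)$, registers can be packed into words and accessed in constant time. We use three standard devices:

- An array of $O(K/\kappa)$ registers can be cleared in constant time, at a constant-factor cost in space and access time [AHU74, Exercise 2.12].
- The leading bit of a word can be found in constant time after $O(\log n)$ preprocessing [FW93].
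- A $d$-bit string can be reversed with $O(1)$ lookups in a table of $O(\sqrt K)$ registers.

Independent hash values are always meant to be uniform as well.

**Fact 1** [Die96]. *For uniform $a,b\in[2^{s+t}]$, the map $x\mapsto\lfloor((ax+b)\bmod 2^{s+t})/2^s\rfloor$ from $[2^s]$ to $[2^t]$ is pairwise independent.*

**Fact 2** [Tho13, Theorem 1 and Lemma 2]. *For each constant $c$ there is a random function from $c\kappa$ bits to $c\kappa$ bits that is stored in $O(K)$ bits, generated in $O(K)$ time, and evaluated in $O(1)$ time. Conditioned on an event of probability $1-o(1)$ as $K\to\infty$, it is $\kappa$-wise independent.*

This is double tabulation with characters of $\lfloor\kappa/2\rfloor$ bits, whose independence is in fact $K^{\Omega(1)}$.

**Fact 3** (cf. [HPV75]). *Fix a multitape Turing machine, with its tapes stored as packed arrays. Using a table of $O(K)$ bits, built in $O(K)$ time, one can simulate $\tau$ steps in $O(1+\tau/\kappa)$ time.*

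Indeed, let $t=\lfloor c\kappa\rfloor$ for a small constant $c>0$. The state and the $2t+1$ symbols around each head occupy at most $\kappa/2$ bits. They determine the next $t$ steps, whose effect we tabulate.

Finally, we need expander walks. The 8-regular Margulis–Gabber–Galil graph on $\mathbb Z_q^2$ has all nontrivial eigenvalues at most $5\sqrt2$ in absolute value [HLW06, Theorem 8.2]. Its neighbors are computed with $O(1)$ additions. Take $q$ a power of two, so that vertices represent seeds of $O(\log n)$ bits. Take a fixed power of the graph whose normalized nontrivial eigenvalues are at most $1/32$ in absolute value.

A *walk* $z_1,\dots,z_\lambda$ is a random walk on this graph from a uniform vertex. It is stored in $O(\log n+\lambda)$ bits and can be drawn or traversed in $O(\lambda)$ time. We use the following form of the usual hitting bound.

**Lemma 1.** *Suppose that, given the walk, $\lambda$ trials fail independently, trial $i$ with probability $\phi(z_i)$. If the average of $\phi$ over all seeds is at most $\mu\le1/32$, then at least $\lambda/2$ trials fail with probability at most $16\mu2^{-\lambda}$.*

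*Proof.* Let $P$ be the transition matrix, let $D=\mathrm{diag}(\sqrt\phi)$, and let $v=D\mathbf 1/\|\mathbf 1\|$, so that $\|v\|^2\le\mu$. For $t\ge1$, the matrix $P^t$ is within $1/32$ in norm of the projection onto $\mathbf 1$. Hence $\|DP^tD\|\le\mu+1/32\le1/16$.

The probability that $s$ specified trials all fail, when the gaps between them are $t_1,\dots,t_{s-1}$, is
$$v^{\mathsf T}(DP^{t_1}D)\cdots(DP^{t_{s-1}}D)v\le\mu16^{1-s}.$$
Take $s=\lceil\lambda/2\rceil$ and sum over at most $2^\lambda$ sets of trials. ∎

## 3. Range sampling in constant time

**Definition 2.** The *$k$-cell* with index $u$ is $\{u2^k,\dots,(u+1)2^k-1\}$. A *$k$-sample* is a random set $S$ with exactly one point in each $k$-cell, where these points are uniform in their cells and pairwise independent. For a set $X$, let $X/S$ be the set of indices of the cells whose sample point lies in $X$.

For example, a pairwise independent function $f$ with at least $k$ output bits gives the $k$-sample with points $u2^k+(f(u)\bmod 2^k)$. We call it the *$k$-sample of $f$*.

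**Lemma 2.** *Let $S$ be a $k$-sample.*

*(a) For fixed $X$, the number $|X/S|=|X\cap S|$ has mean $2^{-k}|X|$ and variance at most its mean.*

*(b) For an interval $I$, the set $I/S$ is a possibly empty interval. It is computable in constant time from the sample points of the first and last cells that meet $I$.*

*Proof.* The number in (a) is a sum of pairwise independent indicators, one for each cell. For (b), every cell strictly between the first and the last is contained in $I$. ∎

On the universe $[2^d]$ we also need the samples for different $k$ to be nested. Let $\mathrm{rev}$ reverse a $d$-bit string. Choose a uniform odd $a\in[2^d]$ and an independent uniform $b\in[2^d]$, and precompute $a^{-1}\bmod 2^d$. Define
$$h(x)=(a\cdot\mathrm{rev}(x)+b)\bmod 2^d,\qquad S_k=\{x:h(x)<2^{d-k}\}\quad(0\le k\le d).$$
We call $S_0\supseteq\dots\supseteq S_d$ a *nested sampler*. The *height* of a nonempty interval $I$ is the largest $k$ with $I\cap S_k\neq\emptyset$.

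**Lemma 3.** *Each $S_k$ is a $k$-sample. The point of $S_k$ in a given $k$-cell, and the height of a given interval, can be computed in constant time.*

*Proof.* Reversal maps a $k$-cell onto a residue class modulo $2^{d-k}$. The map $y\mapsto ay+b$ sends that class bijectively onto another such class, which has exactly one member $z<2^{d-k}$. So the cell contains exactly one point of $S_k$. For any $x$ in the cell we have $z=h(x)\bmod2^{d-k}$, and the sample point is $\mathrm{rev}(a^{-1}(z-b)\bmod 2^d)$.

Each $h(x)$ is uniform and independent of $a$, so $\Pr[x\in S_k]=2^{-k}$. Let $x,x'$ lie in different $k$-cells. Then $\mathrm{rev}(x')-\mathrm{rev}(x)$ is $2^v$ times an odd number, with $v<d-k$. Given $h(x)$, the value $h(x')$ is therefore uniform on a residue class modulo $2^{v+1}$. Since $2^{v+1}$ divides $2^{d-k}$, this value is below $2^{d-k}$ with probability exactly $2^{-k}$. This proves pairwise independence.

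To find the height of $I$, let $k=\max(0,\lfloor\log|I|\rfloor-1)$. Then $I$ contains a $k$-cell and meets at most five. List the points of $I\cap S_k$, and read the height from the leading bit of their smallest $h$-value (the height is $d$ if that value is zero). ∎

## 4. A sketch for short intervals

Put
$$L=\lfloor\tfrac14\log\kappa\rfloor,\qquad\rho=2^L,\qquad T=2\rho^6,\qquad W=T^4 .$$
Thus $\rho=\Theta(\kappa^{1/4})$ and $W=\Theta(\kappa^6)$. The numbers $T$ and $W$ are powers of two, and $W$ divides $K$.

**Theorem 3.** *There is a sketch of $O(K)$ bits that accepts intervals in $[2^d]$ of length at most $T$ in $O(1)$ worst-case time each. It answers a query with parameter $j\in[L]$ in $O(K)$ time. For a fixed input with union $U$, and a fixed $j$ with $|U|\le2^jK$, the answer is $|U|\pm O(2^j\sqrt K)$ with probability at least $1-4\eta$.*

### 4.1. Description

There are $K$ bins, arranged in $K/W$ rows of length $W$. Divide $[2^d]$ into aligned *blocks* of length $T$. Each block has a *descriptor* $(r,p,a,\sigma)$, consisting of

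- a row $r$, a position $p\in[W]$, and an odd stride $a\in[W]$;
- a seed $\sigma$ of $O(\log\kappa)$ bits for a pairwise independent function $f_\sigma:[T]\to[2^L]$.

One function from Fact 2 maps the block number to $(r,p,a)$. A second, independent one maps it to $\sigma$.

The element at offset $i$ of the block belongs to bin $(r,\,(p+ai)\bmod W)$. Its *depth* is the number of trailing zeros of the $L$-bit string $f_\sigma(i)$. Since $a$ is odd and $T\le W$, the elements of one block belong to distinct bins.

The *value* $c(\beta)$ of a bin $\beta$ is one plus the largest depth of an inserted element in it, or zero if it has none. Write $x^+=\max(x,0)$. The *base* $b$ is the least nonnegative integer such that
$$\sum_\beta(c(\beta)-b)^+\le 2K/\eta. \tag{1}$$
The base never decreases and is at most $L+1$. We store $b$ and a string that lists the numbers $(c(\beta)-b)^+$ row by row. Each number is written in unary and followed by a zero, so the string has $O(K)$ bits. It is updated only in batches.

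**Insertion.** Split the interval into at most two pieces, each inside a block. For a piece with offsets $i_1,\dots,i_2$, append the *record* $(p,a,\sigma,i_1,i_2)$ to the buffer of row $r$. A record has $O(\log\kappa)$ bits. When the buffers together hold $B=\lceil K/\sqrt\kappa\rceil$ records, flush them.

**Flush.** Try the candidate bases $b'=b,b+1,\dots$ in turn. For each candidate, make one pass over the rows and do the following in each row.

1. Decode the $W$ stored numbers.
2. Sort the records by $(p,a,\sigma,i_1)$, and merge overlapping offset ranges that have the same $(p,a,\sigma)$.
3. List the pair (position, depth) for every offset in the merged ranges. Take these pairs in groups of at most $W$. Sort each group by position and use it to update the row.
4. Write out the numbers $(c(\beta)-b')^+$ in unary.

Abandon a pass as soon as its output violates (1) for $b'$. The first completed pass gives the new base and string. The old string has enough information for this, because $b'\ge b$.

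If a pass tries to list more than $\rho K$ pairs in total, declare the sketch *saturated*. A saturated sketch ignores further input.

**Query.** On a copy of the sketch, flush all outstanding records. If the sketch is saturated or $b>j$, answer $0$. Otherwise read from the string the number $Y$ of bins with $c(\beta)\le j$. Answer
$$2^j\sum_{i=Y+1}^K K/i,$$
where the sum is evaluated as an integer with additive error $O(1)$.

### 4.2. Correctness

**Lemma 4.** *Let $X\subseteq[2^d]$ be fixed, with $s=|X|\le2K$. Suppose the triples $(r,p,a)$ of the blocks are $\kappa$-wise independent. Then the number $Y$ of bins containing no element of $X$ satisfies*
$$E[Y]=Ke^{-s/K}\pm O(T),\qquad \mathrm{Var}[Y]=O(K).$$

*Proof.* First suppose that the triples are fully independent. For a block $Q$, put $t_Q=|X\cap Q|$ and $\pi_Q=t_Q/K$. Then $\sum_Q\pi_Q=s/K$ and $\sum_Q\pi_Q^2\le2T/K$.

The elements of $X\cap Q$ occupy distinct bins, and each has a uniform bin. So $Q$ hits a given bin with probability exactly $\pi_Q$. A bin is therefore empty with probability
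$$P_0=\prod_Q(1-\pi_Q)=e^{-s/K}\pm O(T/K),$$
which gives the mean.

For an ordered pair of distinct bins $\beta,\beta'$, let $q_Q=q_Q(\beta,\beta')$ be the probability that $Q$ hits both. Put
$$\xi(\beta,\beta')=\sum_Q\frac{q_Q-\pi_Q^2}{(1-\pi_Q)^2}.$$
Both bins are empty with probability $\prod_Q(1-2\pi_Q+q_Q)\le P_0^2e^{\xi(\beta,\beta')}$. For every block,
$$\sum_{\beta\ne\beta'}q_Q=t_Q(t_Q-1)\le K(K-1)\pi_Q^2 .$$
Hence
$$\sum_{\beta\ne\beta'}\xi(\beta,\beta')\le0. \tag{2}$$

Next we bound the individual terms, using $\pi_Q\le1/2$. If the two bins are in different rows, then every $q_Q$ is zero and $|\xi|\le8T/K$.

Suppose they are in the same row, and consider distinct offsets $i,i'$. Write $i'-i$ as $2^v$ times an odd number; then $2^{v+1}\le T$. The residue $a(i'-i)\bmod W$ is uniform on $W/2^{v+1}$ values. The bin of offset $i$ is uniform and independent of $a$. So $i$ goes to $\beta$ and $i'$ goes to $\beta'$ with probability at most $T/(KW)$. It follows that
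$$\sum_Qq_Q\le\frac T{KW}\sum_Qt_Q^2\le\frac{2T^2}W,\qquad |\xi|\le\frac{8T^2}W+\frac{8T}K\le\frac{16}{T^2}.$$
At most $KW$ pairs share a row. Thus
$$\sum_{\beta\neq\beta'}\xi(\beta,\beta')^2\le64T^2+256KW/T^4=O(K). \tag{3}$$
Since $|\xi|\le1$, we have $e^\xi-1\le\xi+\xi^2$. By (2) and (3),
$$\mathrm{Var}[Y]\le K+P_0^2\sum_{\beta\ne\beta'}(\xi+\xi^2)=O(K).$$

Now suppose only $\kappa$-wise independence. Fix one or two bins, and consider for each block the event that it hits one of them. The probabilities of these events sum to at most $4$. In the inclusion–exclusion formula for the probability that none occurs, the terms through order $\kappa$ are the same as under full independence. The term of order $\kappa$ is at most $4^\kappa/\kappa!$.

By the Bonferroni inequalities, the probability that the chosen bins are empty changes by at most $2\cdot4^\kappa/\kappa!\le K^{-2}$. So the mean and the variance of $Y$ change by $O(1)$. ∎

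*Proof of the accuracy claim in Theorem 3.* Except with probability $\eta$, the events of Fact 2 hold for both hash functions. Condition on them.

The pairs listed in one pass come from distinct combinations of descriptor and offset, and hence from distinct elements of $U$. Since $|U|\le\rho K$, the sketch is never saturated.

Let $U_i$ be the set of elements of $U$ with depth at least $i$. Depths are pairwise independent, and $E|U_i|=2^{-i}|U|$ for $i\le L$. We have
$$\sum_\beta(c(\beta)-j)^+\le\sum_{i\ge j}|U_i|,$$
and the right side has mean at most $2K$. By Markov's inequality, $b\le j$ except with probability $\eta$.

Let $s=|U_j|$. By Chebyshev's inequality, $|s-2^{-j}|U||\le\sqrt{K/\eta}$ except with probability $\eta$. In that case $s\le2K$.

Fix the depths and apply Lemma 4 to $U_j$. Except with probability $\eta$, we get $Y=Ke^{-s/K}\pm O(\sqrt K)$. As $e^{-s/K}\ge e^{-2}$,
$$\sum_{i=Y+1}^KK/i=K\ln(K/Y)\pm O(1)=s\pm O(\sqrt K).$$
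Multiplying by $2^j$ proves the claim. ∎

### 4.3. Complexity

*Proof of the resource claims in Theorem 3.* Store each row buffer as a linked list. A node takes $O(1)$ registers and holds $\Theta(\kappa/\log\kappa)$ records, and only the last node may be partly filled. Appending takes constant time. All buffers together take $O(B\log\kappa+\kappa K/W)=O(K)$ bits.

To flush, first copy the records onto a tape in row order, with separators. This takes $O(B+K/W)=O(B)$ time. The rest of the flush is done by one fixed multitape Turing machine, which receives this tape, the stored string and the parameters. It needs no access to the functions of Fact 2, since a record determines the positions and depths of its elements.

All records, pairs and decoded bin values have $O(\log\kappa)$ bits. Arithmetic on them takes $(\log\kappa)^{O(1)}$ machine steps. Every sort is a binary radix sort with $O(\log\kappa)$ sequential passes, so it too takes $(\log\kappa)^{O(1)}$ steps per item. Merging ranges is a sequential scan, and so is updating a row from a sorted group.

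A pass over the rows handles at most $B$ records and at most $K/W+\rho K/W$ groups. A group costs $W(\log\kappa)^{O(1)}$ steps. The limits on the output length and on the number of pairs are enforced by binary countdowns on separate tapes, at constant amortized cost. There are at most $L+2$ passes. The machine therefore takes $\rho K(\log\kappa)^{O(1)}$ steps and uses $O(K+(B+W)\log\kappa)=O(K)$ tape cells.

By Fact 3, the time on the RAM is
$$K\kappa^{-3/4}(\log\kappa)^{O(1)}=O(B).$$

For the worst-case bound, keep two sets of buffers. While one set fills, flush the other, doing a sufficiently large constant number of steps for each arriving record. Each flush then ends before the next is due.

A query consists of a copy, at most two flushes, a scan and at most $K$ fixed-point divisions. It takes $O(K)$ time. ∎

An all-zero memory represents the empty sketch. So, once the hash functions and tables exist, a new sketch can be created in constant time.

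## 5. Algorithm for range-efficient $F_0$

We first handle intervals of any length in $[2^d]$. We then give a constant-factor estimator for the full universe, and use it to reduce the general problem to $[2^d]$.

### 5.1. A counter for a small universe

**Theorem 4.** *There is a structure of $O(K)$ bits, called a counter, that accepts arbitrary intervals in $[2^d]$ in $O(1)$ worst-case time each. Given an integer hint $g$ with $\kappa\le g\le3\kappa$, it answers a query in $O(K)$ time without changing its state. For a fixed input with union $U$, and a fixed $g$ with $|U|\le2^{g-1}$, the answer is $|U|\pm O(2^g/\sqrt K)$ with probability at least $1-6\eta$.*

The counter has a nested sampler, a threshold $\theta$ that starts at $0$, a list of at most $M$ disjoint intervals, and an input buffer.

A level $k\ge0$ is *live* if it is a multiple of $L$ and $\theta-6L\le k<\theta$. Each live level has a sketch $P_k$ from Theorem 3, which is created empty when the level becomes live. At most six levels are live at once. The sketches share their hash functions, which are independent of the sampler.

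**Insertion.** Put the interval in the buffer. When the buffer has $M$ intervals, perform a *clean-up*:

1. Sort the intervals of the buffer and the list together, and merge those that overlap.
2. Raise $\theta$ as little as necessary so that at most $M$ of the resulting intervals have height at least $\theta$. These form the new list.
3. *Evict* every other resulting interval $I$: for each live $k$, insert $I/S_k$ into $P_k$ if it is nonempty.

Since $|S_d|=1$, we always have $\theta\le d$. An evicted interval contains no $\theta$-cell, so it meets at most two. For live $k$ it follows that $|I/S_k|\le2\cdot2^{6L}=T$, as the sketch requires.

**Query.** Work on a copy, and clean up all buffered intervals. Write $g-\kappa=k+j$, where $k$ is a multiple of $L$ and $j\in[L]$. Answer $0$ if $k<\theta-6L$, or if the sizes $|I/S_k|$ of the listed intervals sum to more than $\rho K$.

Otherwise take $P_k$, using an empty sketch if $k\ge\theta$. For each listed $I$, insert $I/S_k$ into $P_k$ in pieces of length at most $T$. Return $2^k$ times the answer of $P_k$ with parameter $j$.

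*Proof of Theorem 4.* Suppose $k\ge\theta-6L$ at the query. The threshold never decreases, so the same inequality held at every earlier eviction. At each eviction, then, either $k$ was live and $I/S_k$ went into $P_k$, or $k$ was at least the threshold and $I/S_k$ was empty. After the listed intervals are inserted, the union of the input to $P_k$ is therefore exactly $U/S_k$.

The threshold can pass $k+6L$ only if more than $M$ disjoint subintervals of $U$ meet $S_{k+6L}$. We have
$$E|U\cap S_{k+6L}|\le2^{j}K/\rho^6\le K/\rho^5 .$$
By Markov's inequality, this happens with probability at most $\kappa/\rho^5\le\eta$.

Next, $E|U/S_k|=2^{-k}|U|\le2^{j-1}K$. By Lemma 2, except with probability $\eta$,
$$\big||U/S_k|-2^{-k}|U|\big|\le\sqrt{2^jK/\eta}.$$
In that case $|U/S_k|\le2^jK\le\rho K$.

Fix a sampler for which neither bad event occurs. Then the query reaches $P_k$, and the input to $P_k$ is fixed. By Theorem 3, except with probability $4\eta$, the total error is $O(2^{k+j}\sqrt K)=O(2^g/\sqrt K)$.

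It remains to check the resources. The list and buffer take $O(M\kappa)=O(K)$ bits. Radix sort with $\lfloor\kappa/2\rfloor$-bit digits sorts the intervals in $O(M)$ time. Heights take constant time each by Lemma 3, and a histogram of the heights gives the new threshold. An eviction takes constant time.

A clean-up thus takes $O(M)$ time. With a second buffer, we spread it over the next $M$ insertions. A query inserts at most $M+\rho K/T=O(K)$ pieces, so it takes $O(K)$ time. ∎

Like a sketch, a counter can be created empty in constant time once its random functions have been drawn.

### 5.2. Estimating the scale

The *scale estimator* works on a universe $[2^\nu]$ with $\nu=O(\log n)$. It maintains a nondecreasing integer $\ell\le\nu$, initially $0$. *Stage $k$* is the period during which $\ell=k$.

At the start of each stage, draw a fresh walk $z_1,\dots,z_\lambda$ and clear $\lambda$ flags. Each seed specifies a pairwise independent function $[2^\nu]\to[2^\nu]$, and hence an $\ell$-sample. An interval $I$ is handled as follows.

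1. If $|I|>2^\ell$, set $\ell=\lceil\log|I|\rceil$ and start a new stage.
2. *Test* $I$: for each $i$, set flag $i$ if $I$ meets the $\ell$-sample of $z_i$.
3. If more than half the flags are set and $\ell<\nu$, increment $\ell$ and start a new stage.

By Lemma 2, this takes $O(\lambda)$ time per interval. The space is $O(\lambda+\log n)$ bits. No interval processed so far is longer than $2^\ell$.

**Lemma 5.** *After a fixed prefix whose union has size $F\ge1$, we have $F/256\le2^\ell\le64F$ with probability at least $1-2\cdot2^{-\lambda}$.*

*Proof.* For the upper bound, let $k_1=\lceil\log F\rceil+5$. Step 1 never raises $\ell$ above $\lceil\log F\rceil$. So $\ell>k_1$ requires more than half the samples of stage $k_1$ to meet the union. A uniform seed does so with probability at most $F/2^{k_1}\le1/32$. By Lemma 1, $\Pr[\ell>k_1]\le\frac122^{-\lambda}$.

For the lower bound, let $k_0=\lfloor\log F\rfloor-8$. It suffices to show that $\ell>k_0$, and we may assume $k_0\ge0$. For $0\le k\le k_0$, put
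$$N_k=32\cdot2^k(3/2)^{k_0-k},$$
and let $V_k$ be the union of the intervals tested in stage $k$.

If stage $k$ occurs, condition on the history before its walk is drawn. The intervals of the prefix that are not yet tested form a fixed sequence. Let $X$ be the union of the shortest initial run of this sequence that covers at least $N_k$ points. If there is no such run, then $|V_k|<N_k$.

Otherwise, by Lemma 2 and Chebyshev's inequality, the sample of a uniform seed misses $X$ with probability at most $2^k/N_k$. By Lemma 1, more than half the samples meet $X$, except with probability $\frac12(2/3)^{k_0-k}2^{-\lambda}$. When they do, the stage tests no interval beyond the run. Every interval it tests has length at most $2^k$, so $|V_k|\le N_k+2^k$.

Summing over $k$, except with probability $\frac322^{-\lambda}$ we have
$$\sum_{k\le k_0}|V_k|\le130\cdot2^{k_0}<F .$$
Every interval is tested in some stage, so a stage beyond $k_0$ has been reached. ∎

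### 5.3. Algorithm description

We *stretch* the input by replacing each interval $[x,y]$ with $[Kx,Ky+K-1]$. The stretched union has size $F=KF_0$ and lies in $[2^\nu]$, where $\nu=\lceil\log n\rceil+\kappa$. This removes the need for a special case when $F_0$ is small.

Run one scale estimator on the stretched stream, and call $e=\lfloor\ell/\kappa\rfloor$ the *phase*. After the first interval we have $e\ge1$. Before it, queries are answered by $0$.

There are $\lambda$ *copies* of the remaining structure. Copy $i$ has a seed $z_i$ that specifies two pairwise independent functions,
$$f_i:[2^\nu]\to[2^\nu],\qquad f_i':[2^\nu]\to[K^5].$$
Let $S^{i,t}$ be the $(t-1)\kappa$-sample of $f_i$. Define
$$\psi_i(u)=K^2f_i'(\lfloor u/K^2\rfloor)+(u\bmod K^2)\in[2^d].$$
In phase $e$, copy $i$ keeps two counters, $C_{i,e}$ and $C_{i,e+1}$. The algorithm is given in Figure 1.

> **Setup.** Build the tables. Draw the seeds $z_1,\dots,z_\lambda$ as one walk, independent of the scale estimator. Independently for each copy, draw the nested sampler and the hash functions that all its counters will use.
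>
> **Processing a stretched interval $I$.**
> 1. Give $I$ to the scale estimator, and let $e$ be the resulting phase.
> 2. In each copy $i$, discard the counters with index below $e$. Create $C_{i,e}$ and $C_{i,e+1}$ empty if they do not exist.
> 3. For each $i$ and each $t\in\{e,e+1\}$, insert $\psi_i(I/S^{i,t})$ into $C_{i,t}$.
>
> **Answering a query.** Put $q=(e-1)\kappa$ and $g=\ell-q+10$. Query each $C_{i,e}$ with hint $g$. Return $2^q/K$ times the median answer.

*Fig. 1. The algorithm of Theorem 1.*

In step 3 we have $|I|\le2^\ell<K^{t+1}$, and the cells have length $K^{t-1}$. Thus $I/S^{i,t}$ consists of at most $K^2+1$ consecutive indices. Its image under $\psi_i$ is a union of at most two intervals, which are found in constant time. The hint is admissible because $\kappa+10\le g\le2\kappa+9$.

### 5.4. Proof of correctness

**Lemma 6.** *The answer to a query is an $(\epsilon,\delta)$-estimate of $F_0$.*

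*Proof.* Let $F,\ell,e,q,g$ have their values at the query. Let $\tau$ be the first time at which the stretched union has more than $2^{14}F/K$ points. This time depends only on the input, and it is no later than the query.

Except with probability $4\cdot2^{-\lambda}$, the conclusion of Lemma 5 holds both at time $\tau$ and at the query. Fix such a run of the scale estimator. Its value $\ell_\tau$ at time $\tau$ satisfies
$$2^{\ell_\tau}>64F/K\ge2^{\ell-\kappa}\ge2^{(e-1)\kappa}.$$
So the counters $C_{i,e}$ receive every interval from time $\tau$ on. Let $U'$ be the union of the stretched intervals that they receive. This set is now fixed, and
$$0\le F-|U'|\le2^{14}F/K. \tag{4}$$

Consider one copy with a uniform seed, and put $V=U'/S^{i,e}$. Its mean size is $2^{-q}|U'|\le2^{\ell+8-q}=2^{g-2}$. By Lemma 2, except with probability $\eta$,
$$\big||V|-2^{-q}|U'|\big|\le\sqrt{2^g/\eta}=O(2^g/\sqrt K). \tag{5}$$
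In that case $|V|\le2^{g-1}\le2^8K^2$.

For a uniform seed, $f_i'$ is independent of $f_i$. So $\psi_i$ fails to be injective on $V$ with probability at most $|V|^2/K^5\le\eta$. When it is injective, the union of the input to $C_{i,e}$ has size $|V|$. That input does not depend on the counter's own random functions. By Theorem 4, its answer $Z_i$ equals $|V|\pm O(2^g/\sqrt K)$ except with probability $6\eta$.

Combine this with (4), (5) and $2^{g+q}=2^{\ell+10}\le2^{16}F$. Except with probability $8\eta\le1/32$,
$$|2^qZ_i-F|=O(F/\sqrt K).$$
For a large enough constant $C$ in the definition of $K$, this error is at most $\epsilon F$.

Given the walk, the copies are independent. By Lemma 1, at least half of them fail with probability at most $\frac122^{-\lambda}$. Otherwise the median is accurate. The total failure probability is at most $4.5\cdot2^{-\lambda}<\delta$. ∎

### 5.5. Time and space complexity

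**Lemma 7.** *The algorithm uses $O(\lambda K+\log n)$ bits. It takes $O(\lambda K+\log n)$ time for setup, $O(\lambda)$ time per interval, and $O(\lambda K)$ time per query. These bounds hold for all inputs and all random choices.*

*Proof.* A copy occupies $O(K)$ bits, including its random functions and the state of its unfinished flushes and clean-ups. The copies are packed consecutively. They do not store their own seeds or phase: the phase is shared, and the seeds are recomputed by traversing the walk. The walk, the scale estimator and $O(1)$ scratch words take $O(\lambda+\log n)$ bits. Setup takes $O(K)$ time per copy, plus $O(\log n)$.

For each interval, the scale estimator and the traversal take $O(\lambda)$ time. Each copy creates at most two counters and performs at most four insertions, all in constant time.

A query takes $O(K)$ time per copy. It then applies deterministic linear-time selection to $\lambda$ numbers of $O(\kappa)$ bits each, which needs $O(\lambda\kappa+\log^2\lambda)=O(\lambda K)$ bits. ∎

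Since $K=O(\epsilon^{-2})$ and $\lambda=O(\log\frac1\delta)$, Lemmas 6 and 7 prove Theorem 1.

## 6. Extensions and applications

### 6.1. Constant query time

To prove Theorem 2, we query each counter only occasionally. In between, we estimate the growth of the union from a small explicit sample.

**Trackers.** A *tracker* has its own nested sampler and a level $k$, initially $0$. It stores $U/S_k$, where $U\subseteq[2^d]$ is the union of its input. Each stored index is marked *old* or *new*, and the number of new indices is maintained.

The indices are kept in a chained hash table with $\Theta(M)$ slots and a separate pairwise independent hash function. Each index points to a record holding the endpoints of its maximal run of consecutive stored indices.

To insert $I$, scan $I/S_k$ from the left. At a stored index, jump past the end of its run. At a missing index, store it as new and unite it with the adjacent runs, always relabeling the smaller run.

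Whenever $M+1$ indices are stored, increment $k$. Keep the indices whose points belong to the new $S_k$, renumber them, preserve their marks, and rebuild. Repeat until at most $M$ remain, and then restart the scan of $I$.

The level exceeds a number $k$ only if $|U\cap S_k|>M$. In particular, it never exceeds $d$. The space is $O(M\kappa)=O(K)$ bits.

A scan that stores $t$ indices makes $O(1+t)$ table operations, each of constant expected time. At each level at most $M+1$ indices are stored, and relabeling and rebuilding cost $O(M\log M)=O(K)$. So $m$ intervals take expected time $O(m+K\kappa)$.

**Tracked counters.** A *tracked counter* consists of a counter and two trackers, called the *clock* and the *meter*. These three parts use independent randomness. It accepts two operations: inserting an interval into all three parts, and raising the current hint $g$. The hint starts at $\kappa$ and stays at most $3\kappa$.

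A *refresh* queries the counter with the current hint, saves the answer as $Z_0$, and marks all indices in both trackers old. Initially $Z_0=0$. We refresh whenever the hint is raised. We also refresh after any insertion that leaves at least $M/\kappa$ new indices in the clock. The current estimate is
$$Z=Z_0+2^k\cdot(\text{number of new indices in the meter}),$$
where $k$ is the level of the meter.

**Lemma 8.** *A tracked counter uses $O(K)$ bits and provides $Z$ in constant time. It handles $m$ insertions, together with all changes of hint, in expected time $O(m+K\kappa^2)$. After a fixed sequence of operations with $|U|\le2^{g-1}$, we have $Z=|U|\pm O(2^g/\sqrt K)$ with probability at least $1-10\eta$.*

*Proof.* Over all levels, scans add at most $(d+1)(M+1)$ indices to the clock. So the clock causes $O(\kappa^2)$ refreshes. Changes of hint cause $O(\kappa)$ more. Each refresh takes $O(K)$ time, which proves the resource bounds.

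For accuracy, let $U_0$ be the union at the last refresh, or $\emptyset$ if there was none. Because the samples are nested, a stored index is new exactly when its point lies in $U\setminus U_0$.

Let $k^*$ be the least integer with $2^{g-k^*}\le\eta M$, and put $\Delta=\lceil2^{k^*+1}M/\kappa\rceil$. Then
$$1\le k^*\le d,\qquad 2^{k^*}=O(2^g\kappa/K),\qquad\Delta=O(2^g/\kappa).$$
By Markov's inequality, both trackers have level at most $k^*$, except with probability $2\eta$.

We first show that $|U\setminus U_0|<\Delta$, outside one more event of probability at most $\eta$. We may assume $|U|\ge\Delta$. Order $U$ by time of first arrival, breaking ties by value, and let $X$ consist of the last $\Delta$ elements. This is a fixed set. The number of its points in the clock's $k^*$-sample has mean at least $2M/\kappa$. By Chebyshev's inequality, it is at least $M/\kappa$ except with probability $2\kappa/M\le\eta$.

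If $|U\setminus U_0|\ge\Delta$, then $X\subseteq U\setminus U_0$. The clock would then hold at least $M/\kappa$ new indices at the end of an operation, which the refresh rule forbids.

Now fix a sampler for the clock with $|U\setminus U_0|<\Delta$. This fixes the time of the last refresh, and that refresh used the current hint. By Theorem 4, $Z_0=|U_0|\pm O(2^g/\sqrt K)$ except with probability $6\eta$. If there was no refresh, then $Z_0=|U_0|=0$.

The meter's sampler $(S_k)$ is independent of $U_0$. By Lemma 2,
$$E\sum_{k=0}^{k^*}\Big(2^k|(U\setminus U_0)\cap S_k|-|U\setminus U_0|\Big)^2\le2^{k^*+1}\Delta=O(2^{2g}/K).$$
So, except with probability $\eta$, every level $k\le k^*$ estimates $|U\setminus U_0|$ within $O(2^g/\sqrt K)$. This includes the meter's actual level. The failure probabilities sum to $10\eta$. ∎

*Proof of Theorem 2.* Use tracked counters in Figure 1. The random functions of the clock and of the meter are drawn once for each copy. Before step 3, set the hint of $C_{i,t}$ to $\max(\kappa,\ell-(t-1)\kappa+10)$. This hint never decreases, is at most $3\kappa$, and agrees with Figure 1 when $t=e$.

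After each interval, compute the scaled median of the current estimates of the $C_{i,e}$ in $O(\lambda)$ time, and store it. A query returns the stored number.

Once the scale estimator's run and the seed $z_i$ are fixed, so is the sequence of operations on $C_{i,e}$. The proof of Lemma 6 therefore applies with Lemma 8 in place of Theorem 4. A copy now fails with probability at most $12\eta$, which is still at most $1/32$.

The space bound is unchanged. Each copy creates $O(\nu/\kappa)$ tracked counters in all, and each interval causes at most four insertions per copy. The expected total time, including setup, is $O(\lambda(m+K\kappa\nu))$. This is the claimed bound. ∎

### 6.2. Dominance norms and distinct summation

Consider a stream of pairs $(j,a)$ with $j\in[N]$ and $1\le a\le n$. Its *max-dominance norm* is the sum over $j$ of the largest value that appears with $j$. *Distinct summation* is the special case in which each $j$ always appears with the same value.

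**Corollary 1.** *Both quantities have $(\epsilon,\delta)$-estimates with the bounds of Theorem 1, and also with those of Theorem 2, where $n$ is replaced by $Nn$.*

*Proof.* Use the reduction of [PT07], which replaces $(j,a)$ by the interval $[jn,\,jn+a-1]$. Intervals with different $j$ are disjoint, and those with the same $j$ are nested. The size of their union is therefore the max-dominance norm. ∎
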